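# The Optimal Communication Exponent of Threshold-Triggered Learning with Feature Partitioned Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the features of a data set are spread over several machines, every exact gradient costs a round of communication. Zhang, Geng, Xu and Lai proposed running the proximal gradient method with a stored gradient, which is recomputed only when the iterate has moved farther than a prescribed threshold. Their bound on the number of exact gradients has order $\kappa\log(1/\varepsilon)$, the same as without reuse. We determine the best exponent of the condition number $\kappa$ that a threshold sequence can achieve, in the worst case over smooth strongly convex losses and convex penalties in unrestricted dimension. It is $q_*=\log_{1+\sqrt2}2\approx0.7864$. The main result is the lower bound: for $q<q_*$, large $\kappa$ and $\exp(-\kappa^{1/5})\le\varepsilon\le1/2$, every threshold sequence needs $\kappa^q\log(1/\varepsilon)$ exact gradients on some $\ell_1$-penalized problem. Earlier lower bounds with this exponent require stepsizes fixed in advance, and general adaptive stepsizes are known to beat it. An explicit two-valued threshold sequence attains the exponent.**

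***Index Terms*—Distributed learning, Feature partitioned data, Inexact update, Lower bound, Silver stepsizes**

## I. Introduction

In distributed learning with feature partitioned data, each machine stores some columns of the data matrix and updates the corresponding parameters. The gradient of the loss depends on all columns. Evaluating it requires every machine to transmit a vector whose length is the number of samples [2].

Zhang, Geng, Xu and Lai [1] address this cost by reusing gradients. Their algorithm takes proximal steps with the last computed gradient. It computes a new one at iteration $k$ only if the iterate has since moved by more than a threshold $\epsilon_k$. They observe substantial savings in experiments. For geometrically decreasing thresholds, however, their bound on the number of exact updates has order $\kappa\log(1/\varepsilon)$, where $\kappa$ is the condition number and $\varepsilon$ is the accuracy. Methods with momentum need only order $\sqrt\kappa\log(1/\varepsilon)$ rounds, which is optimal for a broad class of feature partitioned algorithms [3]. We ask how much of this gap better thresholds can close.

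Without a penalty, using one gradient $b$ times is a gradient step of size $b/L$. The closest earlier work therefore concerns long stepsizes. The silver schedule of Altschuler and Parrilo [4] achieves the exponent $q_*=\log_{1+\sqrt2}2$, and Bok and Altschuler [5] extended it to proximal gradient descent. For stepsizes fixed in advance, the lower bounds of [6], [7], [8], [9] showed that this exponent is optimal, and Jeong and Hong [10] made the bound sharp up to constants. The restriction to fixed stepsizes is essential. Divilkovskiy [11] obtained the exponent $40/51<q_*$ with stepsizes that react to function values and gradient norms.

The threshold rule is adaptive, and it depends discontinuously on the problem. An instance built against one pattern of exact updates generally triggers a different pattern. The bounds of [6]–[10] thus do not apply, and to our knowledge the best available lower bound for arbitrary thresholds had exponent $1/2$.

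In this paper, we prove that no threshold sequence beats the exponent $q_*$ in unrestricted dimension. This holds even if the thresholds are tuned to $\kappa$, $\varepsilon$ and the exact initial distance. We also adapt the silver recursion to show that $q_*$ is attained.

The lower bound builds on three earlier ideas: selected long steps and Moreau envelopes [6], chains of two-dimensional components [7], and bending the trajectory before a long step [8], [9]. The new part is an induction over time scales that handles the trigger. Where small thresholds are frequent, a slow steady motion already forces many updates. Where they are rare, the instance can either amplify its error or sustain a faster motion, relative to which more thresholds are small.

Section II describes the algorithm. Section III states the results and proves the upper bound. Section IV constructs the worst-case examples, and Section V concludes.

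## II. Algorithm

We consider

$$\min_{\beta\in\mathbb R^d}\ \varphi(\beta):=\mathcal L(\beta)+\mathcal R(\beta)$$

under the assumptions of [1].

**Assumption 1.** *$\mathcal L$ is $\mu$-strongly convex and $\mathcal R:\mathbb R^d\to\mathbb R$ is convex.*

**Assumption 2.** *$\nabla\mathcal L$ is $L$-Lipschitz.*

**Assumption 3.** *$\mathcal R$ is a sum of functions, each depending on the parameters of one machine.*

Let $\kappa=L/\mu$ and let $\beta^*$ be the minimizer. The inputs of the algorithm are $\beta_0$ and nonnegative thresholds $\{\epsilon_k\}$.

**Algorithm 1** (the inexact update scheme of [1]). For $k=0,1,2,\dots$:

1. If $k=0$ or $\|\beta_k-\beta_{\rm fixed}\|>\epsilon_k$, set $\beta_{\rm fixed}=\beta_k$ and compute $\nabla\mathcal L(\beta_{\rm fixed})$.
2. Set $\beta_{k+1}=\operatorname{prox}_{\mathcal R/L}\big(\beta_k-\nabla\mathcal L(\beta_{\rm fixed})/L\big)$.

By Assumption 3, Step 2 is local. We call $k$ a *refresh* if a gradient is computed at iteration $k$, and we measure communication by the number of refreshes. Consecutive refreshes $s<s'$ delimit a *round* of length $s'-s$. This round *contains* the times in $[s,s')$.

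**Remark 1.** *Read literally, the pseudocode of [1] can leave its inner loop and then treat an uncomputed gradient as known. We follow the accompanying text of [1], in which the stored gradient is always the most recently computed one.*

Dividing $\varphi$ by $L$ does not change the iterates. All proofs therefore take $L=1$ and $\mu=1/\kappa$.

## III. Performance Analysis

**Proposition 1.** *For every $q<q_*$ there is a $\kappa_0$ with the following property. Let $L/\mu=\kappa\ge\kappa_0$, $D>0$ and $\exp(-\kappa^{1/5})\le\varepsilon\le1/2$. Let $\{\epsilon_k\}$ be any threshold sequence, possibly depending on $L,\mu,D,\varepsilon$. Then there are a finite-dimensional problem satisfying Assumptions 1–3, with $\mathcal R=\lambda\|\cdot\|_1$, and a point with $\|\beta_0-\beta^*\|=D$, on which Algorithm 1 does not reach $\|\beta_k-\beta^*\|\le\varepsilon D$ with fewer than*

$$\kappa^q\log(1/\varepsilon)$$

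*refreshes.*

The penalty is fully separable, so Proposition 1 holds for every partition of the features. The loss in the construction is not quadratic.

**Proposition 2.** *Under Assumptions 1–3, let $D\ge\|\beta_0-\beta^*\|$. There is a periodic sequence $\epsilon_k\in\{0,2D\}$, depending only on $\kappa$ and $D$, such that*

$$\|\beta_k-\beta^*\|\le2^{-\lfloor k/(5\kappa)\rfloor}D\qquad\text{for all }k.$$

*For $0<\varepsilon\le1/2$, accuracy $\varepsilon D$ is reached with at most $22\kappa^{q_*}\lceil\log_2(1/\varepsilon)\rceil$ refreshes.*

Thus communication can be reduced by a factor of order $\kappa^{1-q_*}$ while the iteration count remains $O(\kappa\log(1/\varepsilon))$. No larger power of $\kappa$ can be saved.

We prove Proposition 2 first. The recursion is that of [4], and the argument follows the composition method of [11], [12], [13]. A separate proof is needed because round lengths are integers, and because $b$ unit proximal steps differ from the single long proximal step of [5].

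*Proof of Proposition 2.* Let $G(y)=\operatorname{dist}(0,\partial\varphi(y))^2$. Call a list of round lengths with sum $T$ *good* if, from every start $x$, its endpoint $y$ satisfies

$$\|y-z\|^2+2T(\varphi(y)-\varphi(z))+T^2G(y)\le\|x-z\|^2\quad\text{for all }z.\tag{1}$$

The list consisting of one round of length one is good. To see this, put $v=x-y$ and $e=\nabla\mathcal L(x)-\nabla\mathcal L(y)$, so that $v-e\in\partial\varphi(y)$. By [14, Theorem 2.1.5], $\mathcal L(x)\ge\mathcal L(y)+\langle\nabla\mathcal L(y),v\rangle+\|e\|^2/2$. Together with convexity, this gives

$$\varphi(z)\ge\varphi(y)+\langle v,z-y\rangle-\langle e,v\rangle+\|e\|^2/2,$$

which implies (1).

Next, a round of length $b$ from $y$ to $y^+$ satisfies

$$\|y^+-z\|^2\le\|y-z\|^2-2b(\varphi(y)-\varphi(z))+b^2G(y).\tag{2}$$

Indeed, the round consists of $b$ proximal steps on the function $\psi\le\varphi$ obtained by linearizing $\mathcal L$ at $y$. Their lengths $l_i$ are nonincreasing and at most $\sqrt{G(y)}$. After $i$ steps, the value of $\psi$ is at least $\varphi(y)-\sqrt{G(y)}(l_1+\dots+l_i)$. Summing the proximal inequalities gives (2), because

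$$\sum_{i=1}^b\big[2(b-i+1)\sqrt{G(y)}\,l_i-l_i^2\big]\le b^2G(y).$$

Now run a good list, then a round of length $b\le(\sqrt2-1)T$, then the same list again. Let $y_1,y_2$ be the endpoints of the two copies. Write $G_i=G(y_i)$, $\Delta=\varphi(y_1)-\varphi(y_2)$ and $r=\|y_1-y_2\|$. Combining (2) with (1) for the second copy, at $z=y_1$ and at $z=y_2$, yields

$$T^2G_2\le b^2G_1+2T\Delta-r^2,\qquad T^2G_2\le b^2G_1-2b\Delta+r^2.\tag{3}$$

Their average is

$$T^2G_2\le b^2G_1+(T-b)\Delta.\tag{4}$$

We claim that $G_2\le G_1$. If $\Delta\le(T+b)G_1$, this follows from (4). Otherwise it follows from the first inequality in (3), since $\Delta\le r\sqrt{G_1}$ implies $r^2\ge2(T+b)\Delta-(T+b)^2G_1$. Using (4) again,

$$(T-b)\big[2\Delta+(T-b)G_1-(3T+b)G_2\big]\ge(T^2-2Tb-b^2)(G_1-G_2)\ge0.$$

Add (1), (2) and (1) at a general $z$. The result is (1) for the combined list, with $T+b$ times the bracket above as an extra term on the left. So the combined list is good.

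Start from $T_0=1$ and take $b=\lfloor(\sqrt2-1)T_j\rfloor$, omitting the middle round when $b=0$. This gives good lists with fewer than $2^{j+1}$ rounds and with $T_{j+1}=\lfloor(1+\sqrt2)T_j\rfloor$. The quantity $T_j-1/\sqrt2$ grows by a factor of at least $1+\sqrt2$, so $T_j\ge(1+\sqrt2)^j/4$.

Choose the first $T_j\ge2\kappa$. Then $T_j<5\kappa$, and the list has at most $2(20\kappa)^{q_*}\le22\kappa^{q_*}$ rounds. It halves the distance to $\beta^*$, by (1) and $G(y)\ge\mu^2\|y-\beta^*\|^2$. By induction, (1) and (2) also show that no intermediate iterate is farther from $\beta^*$ than the start.

Repeat this list, with $\epsilon_k=0$ at the starts of its rounds and $\epsilon_k=2D$ elsewhere. The threshold $2D$ is never exceeded. If a zero threshold is not exceeded, the stored gradient is already exact. Hence Algorithm 1 produces the iterates of the repeated list. ∎

## IV. Worst-Case Examples

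We build the instance while the algorithm runs. The basic resource is a displaced coordinate, called a token. A token of size $S$ can keep the iterate moving at speed $S/s$ for time $s$. If a round of length $b$ follows, that motion can be diverted into a new token of size nearly $Sb/s$.

Subsection A shows when a product of such ratios is large. Subsection B realizes the moves by a convex loss. Subsections C–F give a strategy against arbitrary thresholds.

### A. Choosing the rounds that amplify the error

The following lemma is a variant of the checkpoint selection bounds of [7], [8], [9]. We give a direct proof.

**Lemma 1.** *For every $p>1/q_*$ there is a $c>1$ with the following property. Given $b_1,\dots,b_{N-1}\ge0$, let $s(i,j)=j-i+\sum_{i<l<j}b_l$. Then some chain $0=i_0<\dots<i_r<N$ satisfies*

$$\prod_{j=1}^r\frac{b_{i_j}}{c\,s(i_{j-1},i_j)}\ge\frac{\sum_lb_l}{(7N)^p}.$$

*Proof.* Let $p_*=1/q_*$. The function $(1+x^{p_*})(1+(1-x)^{p_*})$ equals $2$ at $x=0$ and at $x=1/2$. Its derivative has the sign of $\chi(1-x)-\chi(x)$, where $\chi(x)=x+x^{1-p_*}$. This difference is concave on $(0,1/2]$ and vanishes at $1/2$. So the function first decreases and then increases on $[0,1/2]$, and it is at most $2$.

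It follows that $(1-x^p-(1-x)^p)/(x(1-x))^p>1$ on $(0,1)$. This ratio tends to infinity at both ends. Hence there is a $c>1$ such that

$$c\Big(\frac{ab}{a+b}\Big)^p\le(a+b)^p-a^p-b^p\qquad(a,b>0).\tag{5}$$

*Claim.* Let $t_0<\dots<t_N$, and let $x_0,\dots,x_{N-1},y_1,\dots,y_N$ be positive. Suppose that $x_0y_N\ge(t_N-t_0)^p$, and that $x_iy_j\le(t_j-t_i)^p$ for all other pairs $i<j$. Then

$$c\sum_{0<l<N}x_ly_l\le(t_N-t_0)^p-\sum_{l=1}^N(t_l-t_{l-1})^p.\tag{6}$$

To prove the claim, decrease $x_0$ until the pair $(0,N)$ is tight, then fix $x_0$ and that equality. In logarithmic variables, the constraints define a polyhedron without lines. The left side of (6) is convex in these variables. It is bounded because $x_ly_l=(x_0y_l)(x_ly_N)/(x_0y_N)$. It is therefore maximized at a vertex [15, Corollary 32.3.4], where at least $2N-1$ pairs are tight.

Tight pairs cannot cross. If $i<i'<j<j'$ and both $(i,j)$ and $(i',j')$ were tight, we would get $(t_j-t_i)(t_{j'}-t_{i'})\le(t_{j'}-t_i)(t_j-t_{i'})$, which is false. So the tight pairs triangulate the polygon with vertices $0,\dots,N$. Each $0<l<N$ is the middle vertex of exactly one triangle $i<l<j$, and

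$$x_ly_l=\Big(\frac{(t_l-t_i)(t_j-t_l)}{t_j-t_i}\Big)^p.$$

Summing (5) over the triangles proves (6).

For the lemma, we may assume by continuity that all $b_l>0$. Define

$$x_0=1,\qquad y_j=\min_{i<j}\frac{s(i,j)}{x_i},\qquad x_j=\frac{b_j}{c\,y_j}.$$

Each $x_j$ is the product along some chain. Moreover, $x_iy_j\le(j-i)^p$ for all $i<j$. Otherwise, apply (6) with $t_l=l$ to a shortest violating pair. It gives $s(i,j)\le(j-i)^p$, contradicting $x_iy_j\le s(i,j)$.

Let $\rho^p=\max_jx_j\ge1$. Keep $t_l=l$ for $0<l<N$, and set $t_0=-3\rho N$ and $t_N=N+3\rho N$. Replace $x_0$ by $(3\rho)^p$ and $y_N$ by $(3N)^p$. The hypotheses of the claim hold, so $\sum_lb_l\le(7\rho N)^p$. ∎

### B. Tokens and their realization

Fix $0<q<q_*$. Choose $p\in(1/q_*,1/q)$, take $c$ from Lemma 1, and define $\delta>0$ by $1-p(q+\delta)=2\delta$.

Choose a small $\gamma>0$, and then an integer $\nu$ so large that $\theta=(\pi/2-\gamma)/\nu\le\gamma/100$. Put

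$$a_r=e^{-\gamma r\theta}(\cos r\theta,-\sin r\theta),\qquad 0\le r\le\nu.$$

Let $-c_1$ and $-\phi$ be the second entries of $a_1$ and $a_\nu$. We take $\gamma$ small enough that $\phi>(1+2\gamma)/c$. Let $A=32/(\gamma\theta)$, and let $C_0$ be a sufficiently large constant. A round is *long* if its length is at least $C_0$.

Finally, fix $0<\eta\le1/25$ with $1/\eta$ an integer, and set

$$K=\lceil\kappa^{\eta^2}\rceil,\qquad M=K^{1/\eta},\qquad\Gamma=K^\delta.$$

Asymptotic notation refers to $\kappa\to\infty$ and is uniform in the thresholds.

All iterates will be nonnegative. At each refresh $s$, we announce a vector $g_s$ equal to $\mu\beta_s$ plus a sum of *forces*. The iterates of the round are

$$\beta_k=(\beta_s-(k-s)g_s)_+,\tag{7}$$

and the thresholds determine when the round ends. A coordinate on which no force will act again is *idle*.

A *token* is a coordinate created at a refresh, together with a base $\tau\ge0$ that the coordinate did not exceed at any earlier refresh. If its value at creation is $u$, its *size* is $S=u-\tau$. The initial point is a token with base $0$ and size $D$.

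At creation, a token may be split into tokens whose squared sizes sum to at most $S^2$. It may be discarded, and then it becomes idle. It may also be *launched* with a speed $v$, and then its *life* is $\Lambda=S/v$. A launched token acts in one of two ways.

- A **slider** has force $\min\{v,(u-\tau)_+/4\}$ on its current value $u$. It may be stopped at the end of any long round.
- A **turn** also uses a new output coordinate $w$, initially zero. Choose $B\ge C_0$ and consecutive time intervals $I_1,\dots,I_\nu$ with $|I_r|=BA^{\nu-r}$. Let $I_0$ consist of all earlier times. At a refresh in $I_r$, the force on $(u,w)$ is $va_r$. The turn must be stopped at the end of a long round that starts in some $I_r$, with $u-\tau\ge C_0(v+w)$ at the start of that round.

If $w$ rises from $w_0$ to $w_1$ in the last round of a turn, the turn *yields* a new token of size

$$(w_1-w_0)\sqrt{1-w_0/w_1}.\tag{8}$$

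The ratio of this token's value to its size is $w_1/(w_1-w_0)$. Splitting preserves this ratio.

Two special turns are used often. A *tilt* moves a slider into $I_1$ for one long round. A *bounce* launches a token directly in $I_\nu$ for one long round. If that round has length $b$, they yield tokens of size $c_1vb$ and $\phi vb$, respectively.

Every launch below has $u=O(KS)$ and $\Lambda=O(\kappa/K^4)$. Every turn has $w=O(K^2v)$ at the starts of its rounds. Hence, whenever a force acts,

$$\mu\|(u,w)\|\le v/K.\tag{9}$$

**Lemma 2.** *Every play with finitely many rounds that obeys these rules and (9) is a run of Algorithm 1 on a problem satisfying Assumptions 1–3, with $\mathcal R=\lambda\|\cdot\|_1$ and $\beta^*=0$.*

*Proof.* For each launched token we construct a nonnegative convex function $\Phi$ with $\frac14$-Lipschitz gradient. Its gradient will equal the token's force at the refreshes where the token acts. It will vanish at the origin and at all other refreshes.

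*Sliders.* Let $u_m$ be the value at the start of the slider's last round, and put $\tau'=\max\{\tau,u_m-4v\}$. Take $\Phi(0)=0$ and $\Phi'(u)=\min\{v,(u-\tau')_+/4\}$. This gives the announced forces. A final long round takes $u$ to at most $\tau'$, and it stays there.

*Turns.* Scale so that $v=1$. Let $x_i=(u_i,w_i)$, for $0\le i\le m$, be the points at which the turn acts. Let $g_i=a_{r_i}$ be the forces and $h_i$ the round lengths. Put $z_i=x_i-4g_i$. For $i<m$,

$$\Delta_i:=z_i-z_{i+1}=h_i(g_i+\xi_i),\qquad\|\xi_i\|\le9\theta.$$

This follows from (9), because either $\|g_i-g_{i+1}\|\le2\theta$, or the round skips an interval and $h_i\ge C_0\ge1/\theta$.

For $r<r'$ and $r''\le r+1$, we have

$$\langle a_r-a_{r'},a_{r''}\rangle=\int_{r\theta}^{r'\theta}e^{-\gamma(s+r''\theta)}\big[\gamma\cos(s-r''\theta)+\sin(s-r''\theta)\big]ds\ge\frac\gamma2(r'-r)\theta.$$

Since $\|a_r-a_{r'}\|\le2(r'-r)\theta$, it follows that

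$$\langle a_r-a_{r'},a_{r''}+\xi\rangle\ge\gamma\theta/4\qquad\text{whenever }\|\xi\|\le9\theta.\tag{10}$$

Define $f_m=0$ and $f_i=f_{i+1}+\langle g_{i+1},\Delta_i\rangle$. All $f_i$ are nonnegative, because any two forces make an angle of at most $\pi/2-\gamma$. Let $\psi_j(z)=f_j+\langle g_j,z-z_j\rangle$. We show that $\psi_j(z_l)\le f_l$ for all $j,l$. For $l<j$, (10) gives

$$f_l-\psi_j(z_l)=\sum_{i=l}^{j-1}\langle g_{i+1}-g_j,\Delta_i\rangle\ge0.$$

For $l>j$, write $r=r_j$. Then

$$f_l-\psi_j(z_l)=\sum_{i=j}^{l-1}\langle g_j-g_{i+1},\Delta_i\rangle.$$

Terms with $r_{i+1}=r$ vanish. The other terms with $r_i\le r+1$ are at least $\gamma\theta h_i/4$. Each remaining term is at least $-4h_i$, and their rounds have total length at most $2|I_{r+1}|/A$. If any remaining term occurs, the rounds of the positive terms cover $I_{r+1}$. By the choice of $A$, the sum is nonnegative.

Thus $g_j$ is a subgradient at $z_j$ of $\Psi=\max\{0,\psi_0,\dots,\psi_m\}$. The Moreau envelope

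$$\Phi(x)=\min_z\{\Psi(z)+\|x-z\|^2/8\}$$

has $\nabla\Phi(x_j)=g_j$ and vanishes wherever $\Psi$ does. For $u\le u_m$, the inequality $\psi_j(z_m)\le0$ gives

$$\psi_j(u,w)\le4-\tfrac\gamma2(u_m-u)+(w_m-w)_+.$$

For large $C_0$, the function $\Psi$ therefore vanishes on $\{u\le\tau,\ w\ge0\}$, which covers all refreshes before the launch. It also vanishes at $(u^+,w_m)$, where $(u^+,w^+)$ is the point after the last round.

Now realize the output coordinate as the unit direction $\alpha e+\sqrt{1-\alpha^2}\,e'$. Here $e,e'$ are new coordinate vectors and $\alpha^2=w_m/w^+$. The coordinate $e'$ is the token in (8), with base $\sqrt{1-\alpha^2}\,w_m$. The coordinate $e$ becomes idle.

Idle coordinates are all multiplied by the same factor in each round. So at every later refresh, $u=\zeta u^+$ and $w\ge\zeta w_m$ for some $\zeta\in[0,1]$. The zero set of $\Psi$ is convex, contains the origin, and is closed under increasing $w$. Hence $\Phi$ remains zero. Splitting is realized in the same way, by replacing a coordinate with a nonnegative unit combination of new ones.

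*Assembly.* The functions $\Phi$ form a forest under descent of tokens. Those at even depth depend on disjoint sets of coordinates, and so do those at odd depth. Their sum therefore has $\frac12$-Lipschitz gradient. Set

$$\mathcal L(\beta)=\frac\mu2\|\beta\|^2+\sum\Phi(\beta)-\lambda\langle\mathbf 1,\beta\rangle,\qquad\mathcal R(\beta)=\lambda\|\beta\|_1.$$

Then $\varphi\ge0=\varphi(0)$, and Assumptions 1–3 hold. For $\lambda\ge\max_s\|g_s\|_\infty$, soft thresholding gives exactly (7). ∎

We say that a set of coordinates *moves at rate* at most $V$ if its displacement from the start $s$ of the current round to time $k$ is at most $V(k-s)$. Lower bounds on the rate are defined likewise. The trigger gives two facts.

- **(T1)** If the iterate moves at rate at most $V$, a round ending at $k$ has length greater than $\epsilon_k/V$.
- **(T2)** If it moves at rate at least $\sigma$ up to time $k$, the round containing $k$ starts no earlier than $k-\epsilon_k/\sigma$.

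By (9), a token of speed $v$ moves at rate at most $2v$, and its value falls at rate at most $(1+o(1))v$. While $u-\tau\ge4v$, a slider moves at rate at least $v$ and a turn at rate at least $v/2$. A tilt moves at rate at least $c_1v$ throughout its round.

Some sliders of life at least $4C_0$ will receive a *due time* in the first half of their life.

**Lemma 3.** *At each refresh, we can arrange that such a slider is tilted exactly when the resulting round is long and contains its due time.*

*Proof.* Consider the pending due times in increasing order. Tilt a slider if the round, with the choices made so far, would be long and would contain its due time $E$. Since $\|a_1\|<1$, this does not increase the displacement at any time up to $E+C_0$. The round therefore remains long and still contains $E$ and the earlier due times. Once the test fails, it fails for all later due times. ∎

### C. Epochs

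The play consists of *epochs*. An epoch starts with one token, of size $Q$, and all other coordinates in use are idle. Measure time from its start.

Let $\ell_0$ be the power of $K$ in $(\kappa/K^5,\kappa/K^4]$. Put $t_j=C_1^j\ell_0$ and $T=t_{J'+1}$, where the integer constants $J'$ and then $C_1$ are large. Split the token and launch the following sliders:

- a *keeper* of size $0.9Q$ and life $10T$;
- for each $1\le j\le J'$, a *guard* of size $Q/(4J')$, life $2t_j$ and due time $t_j$;
- $T$ *spares* of size $Q/(4T)$ and life $2T$.

Every round of the epoch will start by time $t_{J'}$. The epoch is *won* as soon as a turn yields a token of size at least $Q$. We then stop everything else and begin the next epoch with that token. Smaller tokens yielded by guards are discarded.

If the round containing $t_j$ lasts beyond $t_{j+1}$, guard $j$ yields a token of size at least $c_1(C_1-1)Q/(8J')\ge Q$. Hence, until the epoch is won,

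$$\text{each }(t_j,t_{j+1}],\ 1\le j\le J',\text{ contains a refresh.}\tag{11}$$

The keeper exceeds $Q/2$ up to time $T$. If a round lasts beyond $T$, the output of the last guard is at least $Q$ from then on. Thus

$$\|\beta_k\|>Q/2\quad\text{throughout the epoch.}\tag{12}$$

Further moves are played on top of a *background*, which initially consists of these sliders and all idle coordinates. The background has *level $\sigma$ on $[t,t']$* if, in rounds starting in that interval, it moves at rate at most $K\sigma$, and at rate at least $\sigma$ up to time $t'$. These bounds must hold whatever further moves are played. Adding coordinates that move at a rate between $a$ and $Ka$ changes the level to $\sqrt{\sigma^2+a^2}$.

Let $W$ be the norm of the idle coordinates. At the start of the epoch, set

$$\sigma_0=\max\{Q/(20T),\ \mu W/2\}.$$

The keeper, guards and spares together move at rate $O(Q/T)$, and $\mu T=o(1)$. So the initial background has level $\sigma_0$ for as long as $\mu W\le K\sigma_0/2$.

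That inequality can first fail only at the end of a long round, when new coordinates become idle. We then *reset*: we stop all tokens except the keeper, guards and spares, and recompute $\sigma_0$. Each reset multiplies $\sigma_0$ by at least $K/4$. The coordinates that are not idle move at total rate $O(Q)$, so $W$ grows by at most $\kappa Q$ in an epoch. Hence an epoch has at most $3/\eta^2$ resets.

The moves in Lemmas 4–7 are abandoned if a win or a reset occurs. Their recursion has depth $O(1)$ and uses $O(1)$ simultaneous tokens per call. All speeds are at most $Q$, so every level that occurs lies in $[\sigma_0,\kappa^2\sigma_0]$.

An *attempt of range $h$ and price $F$* is a way to play a token of size $S$ created at a refresh $t$. It uses only rounds starting in $[t,t+h]$ and ends in one of two ways.

- **Gain:** at a refresh $t'$, it yields a token of size at least $\Gamma S\max\{1,(t'-t)/h\}$, and everything else it launched is stopped.
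- **Cost:** it has lasted at least $F$ rounds, and it leaves only sliders. These are stopped at the end of the next long round.

A *weak* attempt has $\Gamma/2$ in place of $\Gamma$.

**Lemma 4.** *There is a constant $J$, depending only on $\delta$ and $\eta$, with the following property. Suppose weak attempts of range $h$ and price $F\le h/C_0$ are available for all tokens created in an interval $I$. Suppose also that every continuation of the play has $n$ refreshes in $I$ that are pairwise more than $h$ apart. Then, starting without a token, we can force $\lfloor n/J\rfloor F$ rounds, all starting within $h$ of $I$, and leave only sliders.*

*Proof.* Play successive episodes, beginning at the first refresh in $I$. If we hold a token, the episode is an attempt. Otherwise it is a *restart*. In a restart we use Lemma 3, with the current refresh as due time, to tilt a spare in the first long round. This yields a token of size at least $Q/\kappa^2$. If no long round starts within time $h$, at least $h/C_0\ge F$ rounds have occurred, and the episode ends as a cost.

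The rounds of one episode start within time $h$ of each other, so at least $n$ episodes begin in $I$. Token sizes stay below $Q$, so at most $\log(\kappa^2)/\log(\Gamma/2)=O(1)$ gains occur consecutively. Hence every $J$ consecutive episodes include a cost. ∎

### D. Two moves that tolerate the trigger

A turn changes the displacement, and therefore the refresh times on which it relies. The first move avoids this circularity by timing the turn from the thresholds alone.

**Lemma 5.** *Let a token of size $S$ be created at $t$, and let the background have level $\sigma$ on $[t,y]$. Let $h\ge K^3$, let $v\le S/((1+\gamma)(y+h-t))$ with $S/v=O(T)$, and put $V=K\sigma+2v$. Suppose that $\epsilon_k\ge Vh$ for $y<k\le y+h$. Then, at the end $t'$ of the round containing $y$, we can obtain a token of size at least*

$$(\phi-o(1))\,v\max\{h,t'-y\}.$$

*Proof.* We use speed $v$ throughout, so the iterate moves at rate at most $V$. By (T1), the round containing $y$ has length at least $\max\{h,t'-y\}$.

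Let $z$ be the last index in $(t,y]$ with $\epsilon_z<VK$, or let $z=t$ if there is none. Every round ending in $(z,y]$ has length at least $K$. Launch a turn with $I_\nu=(z-3K^2,z]$.

Up to time $z$, the iterate moves at rate at least $\max\{\sigma,v/2\}\ge V/(2K)$. By (T2), the round containing $z$ starts in $I_\nu$. This round is long, and we stop the turn at its end. At its start, $w=O(K^2v)$ and $u-\tau\ge vh$, so the turn obeys the rules.

If this round contains $y$, its length is at least $K^3$, and (8) gives the result. Otherwise its length is at least $K$. Then (8) gives a token of size $\Omega(\sqrt K\,v)$, whose value is $O(K)$ times its size. Bounce at speed $v$ in each following round, up to and including the round containing $y$. All these rounds have length at least $K$, so each bounce supplies the next. The last bounce gives the stated size. ∎

The second move raises the level wherever the thresholds are large.

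**Lemma 6.** *Let $h\ge K$ and $v\ge\sigma_0$. Suppose that $\epsilon_k\ge K^4v$ on $(t,t+2h]$, and that the background moves at rate at most $v$ in rounds starting in $[t,t+h]$. Given a token of size $Kv$ at $t$, we can add to the background a motion of rate between $c_1v$ and $2v$ in these rounds. Each token launched meanwhile keeps its speed and loses a fraction $O(1/K)$ of its size.*

*Proof.* We maintain one slider of speed $v$ with a due time, called the *escort*. The given token is the first escort, due at half its life.

Call a later token *fast* if its speed is at least $K^2v$. When a fast token of life $\Lambda$ is launched at $t'$, split from it a new escort of life $3(\Lambda+2K)$ and due time $t'+\Lambda+2K$. This takes a fraction $O(1/K)$ of its size. Keep whichever escort is due later. The other can be stopped, since launches occur at ends of long rounds.

We claim that the round containing the escort's due time $E$ has length at least $K$. This is clear if the round starts by $E-K$. Otherwise, every fast token was launched more than $\Lambda+K$ iterations before its start. Fast turns have then been stopped.

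For a fast slider of speed $v'$, the force has fallen to at most $v'e^{-K/4}$. Indeed, once $u-\tau\le4v'$, a round of length $b$ multiplies $(u-\tau)_+$ by at most $e^{-b/4}$. This force and the drift $\mu u=O(\mu KQ)$ are both $o(\sigma_0)$. The iterate therefore moves at rate $O(K^2v)$, and (T1) proves the claim.

By Lemma 3, the escort is tilted in that round. It yields a new escort of life at least $c_1K$, which we make due at half its life. In every round, the escort either slides before its due time or is tilted. This gives the rate bounds. ∎

At most $O(1)$ escorts are present at once. The resulting loss of $O(1/K)$ per launch is covered by the slack in every life that we prescribe, including the factor $1+\gamma$ in Lemma 5.

### E. Induction over time scales

Define

$$F(\sigma,\ell)=\Big(\frac{\ell}{M^3}\Big)^q\Big(\frac{\sigma}{\kappa^2\sigma_0}\Big)^{4\eta}.$$

Since $M^\eta=K$, we have

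$$K^qF(\sigma,\ell/K)=F(\sigma,\ell),\qquad F(M\sigma,\ell/K^4)\ge F(\sigma,\ell).\tag{13}$$

**Lemma 7.** *Let $\ell\le\ell_0$ be a power of $K$, and let the background have level $\sigma$ on $[t,t+\ell]$. Then every token created at $t$ admits an attempt of range $\ell$ and price $F(\sigma,\ell)$.*

*Proof.* We use induction on $\ell$. If $\ell\le M^3$, the price is at most one, so we discard the token and play one round.

Otherwise put $H=\ell/K$ and $h=\ell/K^4$. Divide $(t,t+\ell]$ into $K$ blocks of length $H$. *Mark* a block if it contains an index $k$ with $\epsilon_k<M^2\sigma$. By (T2), for every such $k$ there is a refresh in $[k-M^2,k]$.

**Case 1: at least $K^{q+\delta}$ blocks are marked.** Consider every fourth marked block, omitting the last block. These blocks give at least $K^{q+\delta}/5$ refreshes in $[t,t+\ell-H]$ that are pairwise more than $H$ apart. Discard the token and apply Lemma 4, using the induction hypothesis at range $H$. This forces at least $K^qF(\sigma,H)$ rounds, which is the required cost by (13).

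**Case 2: fewer than $K^{q+\delta}$ blocks are marked.** We first show that short attempts in unmarked blocks already carry the full price.

*Claim.* Suppose $(t',t'+2h]$ lies in unmarked blocks, and the background has level $\sigma'\ge\sigma$ on $[t',t'+h]$. Then every token created at $t'$ admits a weak attempt of range $h$ and price $F(\sigma,\ell)$.

If $\sigma'\ge M\sigma$, the claim follows from the induction hypothesis and (13). Otherwise put $v=KM\sigma$. The background moves at rate at most $v$, and the thresholds are at least $M^2\sigma\ge K^4v$. Let $S'$ be the token's size.

- If $S'\le K^2v$, bounce it with life $2C_0$. The iterate moves at rate at most $K^2v$, so by (T1) the round has length $b\ge K^2$. The new size $\phi S'b/(2C_0)$ is a gain.
- If $S'>K^2v$, split off a token of size $Kv$ and apply Lemma 6. The level becomes at least $c_1v\ge M\sigma$. Apply the induction hypothesis to the remaining token, and use (13).

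This proves the claim.

Call a block *bad* if it is marked, adjacent to a marked block, or the first or last block. There are $N\le3K^{q+\delta}+2$ bad blocks. Let $b_i$ be the number of blocks strictly between the $i$th and $(i+1)$th bad blocks, and call their union *run $i$*. Then $\sum_ib_i\ge K/2$. The time from the end of run $i$ to the start of run $j$ is $s(i,j)H$, where run $0$ is the point $t$.

Let $S_0$ be the size of the given token. Take the chain from Lemma 1 and define

$$S_j=S_{j-1}\frac{b_{i_j}}{c\,s(i_{j-1},i_j)},\qquad1\le j\le r.$$

By the choice of $\delta$, we have $S_r/S_0=\Omega(K^{2\delta})$, so $S_r\ge\Gamma S_0$.

We cross the selected runs in order. Let run $i_j$ be $(\alpha,\omega]$. Suppose we hold a token of size $S'\ge S_{j-1}$ at a refresh $t'$ between the end of run $i_{j-1}$ and $\alpha-H$. This holds for $j=1$ with $t'=t$. Put

$$v=\frac{S'}{(1+\gamma)(\alpha-t')},\qquad V=K\sigma+2v,\qquad g=\frac{S_j}{\omega-\alpha}.$$

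The choice of $\gamma$ gives $(\phi-o(1))v\ge g$. The blocks just before and just after the run are unmarked. There are two possibilities.

*(a) Every interval $(y,y+h]\subset(\alpha-H,\alpha]$, with $y$ an integer, contains a threshold below $Vh$.*

Launch the token as a slider of speed $v$ and add it to the background. Up to time $\alpha$, the level is $\sqrt{\sigma^2+v^2}\ge V/(2K)$. By (T2), every subinterval of length $3Kh$ of this block contains a refresh. Since $H=K^3h$, there are at least $J$ refreshes in $(\alpha-H,\alpha-h]$ that are pairwise more than $h$ apart. Lemma 4 and the claim force $F(\sigma,\ell)$ rounds, and the attempt ends with a cost.

*(b) Some such interval has all thresholds at least $Vh$.*

Lemma 5 gives, at a refresh $t''>y$, a token of size at least

$$g\max\{h,t''-y\}.\tag{14}$$

As long as $t''\le\omega$, apply the claim to the current token. A cost finishes the whole attempt. A gain taking time $\Delta$ multiplies the size by at least $1+\Delta/h$. It therefore adds at least $g\Delta$ to the size and preserves (14).

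If no cost occurs, we reach a refresh $t''>\omega$ with a token of size at least

$$g(t''-\alpha)=S_j\frac{t''-\alpha}{\omega-\alpha}\ge S_j\max\{1,(t''-t)/\ell\}.\tag{15}$$

The last round started by time $\omega+h\le t+\ell$. If $j=r$, then (15) is the required gain.

If $j<r$, let $\alpha'$ be the start of the next selected run. Some index $k\in(\omega+H,\alpha'-H]$ has $\epsilon_k<M^2\sigma$. Since $H-h\ge M^2$, (T2) shows that the last round cannot contain $k$. Thus $t''\le\alpha'-H$, and we can cross the next run. ∎

### F. Proof of Proposition 1

In each epoch, play the episodes of Lemma 4, using the attempts of Lemma 7 with range $\ell_0$. After a reset, continue with a restart.

Unless the epoch is won, (11) shows that at least $J'/2-3$ episodes can begin by time $t_{J'-3}$. At most $3/\eta^2$ of them are interrupted by resets. For a sufficiently large constant $J'$, one of them therefore ends with a cost. Its number of rounds is at least

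$$F(\sigma_0,\ell_0)\ge\Big(\frac{\kappa}{K^5M^3}\Big)^q\kappa^{-8\eta}\ge\kappa^{q-12\eta}.$$

By (11), this episode ends by time $t_{J'-1}$. Follow it with one restart of range $\ell_0$. If the restart yields a token, stop everything else and begin the next epoch with that token. All rounds have started by $t_{J'}$, as promised.

An epoch thus has one of four outcomes.

1. It is won, and the next epoch has size at least $Q$.
2. It has at least $\kappa^{q-12\eta}$ rounds, and the next epoch has size at least $Q/\kappa^2$.
3. The final restart finds no long round, so at least $\ell_0/C_0$ rounds have occurred.
4. A round never ends, so (12) holds forever.

Start with $Q=D$. By (12), the error exceeds $\varepsilon D$ until outcome 2 has occurred

$$1+\Big\lfloor\frac{\log(1/(2\varepsilon))}{2\log\kappa}\Big\rfloor\ge\frac{\log(1/\varepsilon)}{4\log\kappa}$$

times. For large $\kappa$, these epochs contain at least $\kappa^{q-13\eta}\log(1/\varepsilon)$ rounds.

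If outcome 3 occurs earlier, it gives at least as many rounds, because $\ell_0/C_0\ge\kappa^{0.99}$ and $\log(1/\varepsilon)\le\kappa^{1/5}$. If outcome 4 occurs earlier, the accuracy is never reached.

Every epoch has at least one round. So after finitely many rounds, either the stated count has been reached with all errors above $\varepsilon D$, or outcome 4 has occurred. Lemma 2 realizes this play. Since $q<q_*$ was arbitrary and $\eta$ can be arbitrarily small, Proposition 1 follows. ∎

## V. Conclusion

For smooth strongly convex losses and convex penalties in unrestricted dimension, the optimal communication exponent of the threshold scheme of [1] is $\log_{1+\sqrt2}2$. Well-chosen thresholds save a polynomial factor over exact updates, but remain polynomially worse than momentum. Reacting to the displacement does not improve the exponent of a fixed timetable, although richer feedback does for gradient descent [11].

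The two bounds leave a factor $\kappa^{o(1)}$ open, and the lower bound is proved for $\varepsilon\ge\exp(-\kappa^{1/5})$. It does not address quadratic losses. Nor does it cover thresholds that are themselves updated from the observed run, such as those in the real-data experiments of [1].
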